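\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Per}{\mathrm{Per}}

\begin{document}

\title[Calibrated Forecasting and Persuasion: A Short Proof]{Calibrated Forecasting and Persuasion:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Jain and Perchet: an informed expert who forecasts a stationary ergodic process under a calibration test can earn exactly the value of a static persuasion problem. The proof rests on one finite linear program. Its solution is an optimal forecasting rule. Its multipliers give an inequality that holds in every period, and summing this inequality bounds the payoff of every strategy. The argument also lowers the required punishment: it is enough that failing the test is no better for the expert than her worst outcome from passing it.
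\end{abstract}

\maketitle

\section{Introduction}

Forecasters often have a stake in what their audience does. An analyst who is paid when her client buys would like to overstate the chance of a good return. The client can protect himself by checking \textit{calibration}: among the days on which she announced $60\%$, about $60\%$ should have been good. How much can the analyst gain from a client who listens only while her record passes this check?

\citet{JP} answer this question for stationary ergodic processes.\footnote{We refer throughout to the version dated October 30, 2026. The result is their Theorem~1.} The expert earns exactly what she would earn with commitment in a one-shot persuasion problem, whose prior is the long-run distribution of her true beliefs. Their proof first describes the limiting distributions of calibrated forecasts. It partitions the simplex into small cells, extracts subsequences, and passes to a weak limit as the cells shrink. Semicontinuity turns this description into a payoff bound, and a further estimate compares the periods in which the expert passes with those in which she fails. Results on extreme points supply an optimal policy with finite support.

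We prove the theorem without studying the limiting distributions of forecasts. Write the persuasion problem as a linear program over action recommendations. Its multipliers assign a price to each belief, and the average price under the prior is the persuasion value (Lemma~\ref{lem:prices}). In every period, whatever the expert announces,
\[
\text{expected payoff}\ \le\ \text{price of her true belief}\ +\ \text{noise}\ +\ \text{weighted forecast error}.
\]
Over time the prices average to the persuasion value and the noise averages to zero. The test controls the sum of the last terms. This gives the upper bound, and repeating the solution of the same program attains it (Theorem~\ref{thm:main}).

The inequality holds in failed periods too, provided that failing is no better than the expert's worst outcome from passing. This condition is weaker than the one Jain and Perchet impose. The proof uses none of their lemmas. Its only inputs are linear programming duality and textbook limit theorems.

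Section~\ref{sec:model} sets out the game, and Section~\ref{sec:main} states the results. Section~\ref{sec:lit} traces the ideas to earlier work, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:proofs} contains the complete proofs.

\section{Dynamic forecasting game}\label{sec:model}

The model is that of \citet{JP}. There are a sender (she), a receiver (he), a finite set of states $\Omega$ and a finite set of actions $A$. Payoffs are $u_S,u_R:\Omega\times A\to\mathbb{R}$. For $q\in\Delta(\Omega)$ we write $u_i(q,a)=\sum_\omega q(\omega)u_i(\omega,a)$. Let $\hat a(q)$ be the receiver's best response to $q$. Ties go to the sender's preferred action at $q$, and any remaining ties are settled by a fixed order. We write $\delta_\omega$ for the point mass at $\omega$ and $\|\cdot\|$ for the Euclidean norm. Put $L:=\max_a\|u_S(\cdot,a)\|$, so that $|u_S(q,a)|\le L$ for all $q$ and $a$.

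The states $(\omega_t)_{t\ge1}$ have a stationary ergodic law $\mu$, which the sender knows. Her true belief in period $t$ is the \textit{conditional} $p_t:=\mu(\omega_t=\cdot\mid\omega_1,\dots,\omega_{t-1})$. As in the original model, all conditionals lie in a finite set $D\subset\Delta(\Omega)$.

In period $t$, a strategy $\sigma$ draws a forecast $f_t\in\Delta(\Omega)$ as a function of past forecasts and states, and then $\omega_t$ is revealed. Thus $\omega_t$ has law $p_t$ given the past and $f_t$.

\medskip
\textbf{Calibration Test:} Let $N_T[f]$ count the periods $t\le T$ with $f_t=f$, and let $\overline\omega_T[f]$ be the average of $\delta_{\omega_t}$ over those periods.

\begin{definition}
The \textit{calibration error} after $T$ periods is
\begin{equation}\label{eq:error}
e_T:=\sum_f\frac{N_T[f]}{T}\,\bigl\|\overline\omega_T[f]-f\bigr\|,
\end{equation}
where $f$ ranges over the forecasts used so far. A strategy is \textit{calibrated} if $e_T\to0$ almost surely.
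\end{definition}

Error margins $(\epsilon_t)_{t\ge1}$ are given, and we set $e_0=\epsilon_0=0$.

\textbf{Pass:} If $e_{t-1}\le\epsilon_{t-1}$, the sender's payoff in period $t$ is $u_S(\omega_t,\hat a(f_t))$.

\textbf{Fail:} Otherwise it is $-c$, where the real number $c$ is the punishment cost.

\medskip
Let $\gamma_T(\sigma)$ be her expected average payoff over the first $T$ periods, and let $d_T$ be the fraction of these periods in which she fails. She maximizes $\liminf_T\gamma_T(\sigma)$. The first assumption is the same as in \citet{JP}.

\begin{assumption}\label{as:margins}
We have $\epsilon_t\to0$. Moreover, $\E[d_T]\to0$ under every calibrated strategy that draws $f_t$ from $\pi(\cdot\mid p_t)$, for a fixed rule $\pi:D\to\Delta(F_0)$ with $F_0\subset\Delta(\Omega)$ finite.
\end{assumption}

\begin{assumption}\label{as:cost}
We have $c\ge c_0:=-\min_{p\in D,\,a\in A}u_S(p,a)$.
\end{assumption}

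Jain and Perchet require $c>(1+\sqrt2)L$. Since $c_0\le L$, their requirement implies $c>c_0$.\footnote{The threshold $c_0$ cannot be lowered in general. Let the states be independent fair coin tosses and let $u_S\equiv-1$, so that $c_0=1$ and the persuasion value is $-1$. A sender who always predicts heads with certainty eventually fails in every period. She earns $-c$, which exceeds $-1$ when $c<1$.}

\section{Main results}\label{sec:main}

We first describe what the static problem provides, and then apply it to the dynamic game.

\subsection{Persuasion problem}

Fix a prior $P\in\Delta(D)$.

\begin{definition}\label{def:mpc}
A distribution $Q$ is a \textit{simple mean-preserving contraction} of $P$ if there is a finitely valued random pair $(p,f)$ with $p\sim P$, $f\sim Q$ and $\E[p\mid f]=f$. The set $\mathcal M(P)$ of \textit{mean-preserving contractions} consists of all weak limits of such distributions.\footnote{These are Definitions~3 and~4 of \citet{JP}. Their row-stochastic matrix is the conditional law of $f$ given $p$.}
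\end{definition}

The sender's indirect utility is $\hat u_S(f):=u_S(f,\hat a(f))$, and the \textit{persuasion value} is
\begin{equation}\label{eq:per}
\Per(P):=\max_{Q\in\mathcal M(P)}\E_Q[\hat u_S].
\end{equation}

The next lemma is a finite case of persuasion duality. It is known in substance (see Section~\ref{sec:lit}), and we prove it directly.

\begin{lemma}\label{lem:prices}
The maximum in \eqref{eq:per} is attained by a simple mean-preserving contraction. Moreover, there are vectors $w_a\in\mathbb R^\Omega$, $a\in A$, such that, with $\phi(q):=\max_{a}\,[u_S(q,a)+w_a\cdot q]$,
\[
\E_P[\phi]=\Per(P)
\qquad\text{and}\qquad
w_{\hat a(f)}\cdot f\ge0\quad\text{for all }f\in\Delta(\Omega).
\]
\end{lemma}

We call $\phi(q)$ the \textit{price} of the belief $q$. Take any belief $p$, forecast $f$ and state $\omega$, and let $a=\hat a(f)$. Then $u_S(p,a)\le\phi(p)-w_a\cdot p$. Adding $w_a\cdot f\ge0$ to the right-hand side gives the inequality announced in the introduction:
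\begin{equation}\label{eq:key}
u_S(p,a)\ \le\ \phi(p)+w_a\cdot(\delta_\omega-p)+w_a\cdot(f-\delta_\omega).
\end{equation}

\subsection{Informed sender}

The relevant prior is the \textit{distribution of conditionals},
\[
C_\mu:=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\delta_{p_t}.
\]
Lemma~\ref{lem:freq} in Appendix~\ref{sec:proofs} shows that this limit exists almost surely and is not random.

\begin{theorem}\label{thm:main}
Let $\mu$ be stationary and ergodic, and let Assumptions~\ref{as:margins} and~\ref{as:cost} hold. Every strategy $\sigma$ satisfies $\limsup_T\gamma_T(\sigma)\le\Per(C_\mu)$, and some calibrated strategy $\sigma^\star$ satisfies $\gamma_T(\sigma^\star)\to\Per(C_\mu)$. Thus the sender's maximum payoff is $\Per(C_\mu)$. If $c>c_0$, then $\E[d_T]\to0$ under every optimal strategy.
\end{theorem}

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
Sum \eqref{eq:key} up to the last time at which the calibration error is within its margin. The three terms contribute the persuasion value, a vanishing martingale average, and at most a constant times the margin. From then on, apart from one period, the sender is punished and earns no more than the persuasion value. Conversely, if she repeats the optimal static policy, each pair of a forecast and a state occurs with its static probability. This one fact yields both calibration and the payoff.
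\end{proof}

\begin{example}
The state is good or bad, and it repeats with probability $0.8$. Identify a belief with the probability $q$ of the good state, so that $C_\mu$ is uniform on $\{0.2,0.8\}$. The receiver gets $q-0.6$ from buying and $0$ from waiting. The sender gets $1$ if he buys and $0$ otherwise.

Let her announce $0.6$ always when $p_t=0.8$ and half the time when $p_t=0.2$, and announce $0.2$ otherwise. This strategy is calibrated and earns $3/4$. Now take $w_{\rm buy}\cdot q=2.5(q-0.6)$ and $w_{\rm wait}=0$. The prices $\phi(0.2)=0$ and $\phi(0.8)=1.5$ average to $3/4$, which certifies that she can do no better. Here Assumption~\ref{as:cost} allows $c=0$, so refusing to buy is punishment enough. The original condition requires $c>2+\sqrt2$.
\end{example}

\section{Related Literature}\label{sec:lit}

\textbf{Calibration and Persuasion:} The model, and Theorem~\ref{thm:main} for $c>(1+\sqrt2)L$, are due to \citet{JP}. Theirs is the only earlier proof we know. We keep their strategy of repeating an optimal static policy, their use of martingale averages, and their observation that a final run of failures cannot help the sender. Our contribution is to obtain the upper bound by summing \eqref{eq:key}, which replaces both their analysis of limit distributions and their separate accounting of passed and failed periods. Lemma~\ref{lem:freq} is also theirs. Our proof of it starts as theirs does, but where they invoke Maker's ergodic theorem we use the standard truncation behind that theorem, which is very short for finite $D$. Static links between calibration and persuasion appear in \citet{GS} and \citet{FT}.

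\medskip
\textbf{Duality in Persuasion:} The reduction to action recommendations is the revelation principle of \citet{KG}, and the linear program with obedience constraints is standard \citep{BM}. Dual approaches were developed by \citet{K}, \citet{DM} and \citet{DK}; our $\phi$ is a convex price function in the sense of the last two papers. \citet{DNPW} study the Lagrangian of the obedience constraints, which is the form of duality used here. We claim no novelty for Lemma~\ref{lem:prices}.

\medskip
\textbf{Online Learning:} Best responses to calibrated forecasts have no internal, or swap, regret \citep{FV}. A learner with no swap regret holds his opponent to the commitment value, both in bimatrix games \citep{DSS} and in persuasion with independent, identically distributed states \citep{LC}. \citet{HPY} prove such a bound for agents who form calibrated forecasts themselves. Our upper bound follows the same principle, since $-w_a\cdot\delta_\omega$ is a weighted sum of the receiver's regrets from playing $a$ in state $\omega$. The present game also involves dependent states and a test that the sender may choose to fail.

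\section{Conclusion}\label{sec:conclusion}

The multipliers that certify optimality in the static persuasion problem also certify it in the forecasting game. To find the sender's value, one therefore need not know which distributions of forecasts calibration permits. That characterization is a separate result of \citet[Lemma~1]{JP}, and we have not reproved it.

The multipliers exist because $D$ and $A$ are finite. It is natural to ask how far the argument extends when these sets are infinite, and what the value of a given game is when $c<c_0$.

\appendix

\section{Omitted Results and Proofs}\label{sec:proofs}

We use linear programming duality in the following form \citep[Chapter~4]{BT}. Let $X$ be a polytope and let $g,h_1,\dots,h_m$ be linear. If $g$ has maximum $V$ on the nonempty set $\{x\in X: h_i(x)\ge0\text{ for all }i\}$, then $V=\max_{x\in X}[g(x)+\sum_iy_ih_i(x)]$ for some $y_1,\dots,y_m\ge0$.

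We also use three almost sure limit theorems \citep[see][]{Kal}. Bounded martingales converge. Averages of uniformly bounded martingale differences tend to zero (the strong law). Averages of a bounded function along the shifts of a stationary ergodic process tend to its mean (Birkhoff's theorem).

\subsection{Proof of Lemma~\ref{lem:prices}}

Let $X$ be the polytope of distributions $x$ on $D\times A$ whose first marginal is $P$. Maximize $\sum_{p,a}x(p,a)u_S(p,a)$ over $x\in X$ subject to
\begin{equation}\label{eq:obey}
\sum_p x(p,a)\bigl[u_R(p,a)-u_R(p,b)\bigr]\ge0\qquad\text{for all }a,b\in A.
\end{equation}
Pairing each $p$ with $\hat a(p)$ is feasible, so there is an optimal $x^\star$, with value $V$. Let $y_{ab}\ge0$ be the multipliers given by duality, and set
\[
w_a:=\sum_b y_{ab}\bigl[u_R(\cdot,a)-u_R(\cdot,b)\bigr].
\]
Then $w_{\hat a(f)}\cdot f\ge0$ because $\hat a(f)$ is a best response to $f$, and
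\[
V=\max_{x\in X}\sum_{p,a}x(p,a)\bigl[u_S(p,a)+w_a\cdot p\bigr]=\E_P[\phi].
\]

It remains to identify $V$ with $\Per(P)$. The function $\phi$ is convex and continuous, and $\phi\ge\hat u_S$ since $w_{\hat a(f)}\cdot f\ge0$. Hence, for every $Q\in\mathcal M(P)$,
\[
\E_Q[\hat u_S]\le\E_Q[\phi]\le\E_P[\phi]=V.
\]
The second inequality is Jensen's when $Q$ is simple, and it passes to weak limits by continuity.

Conversely, draw $(p,a)$ from $x^\star$ and put $f:=\E[p\mid a]$. Then $\E[p\mid f]=f$, so the law of $f$ is a simple mean-preserving contraction of $P$. By \eqref{eq:obey}, $a$ is almost surely a best response to $f$. Since ties favor the sender,
\[
\E[\hat u_S(f)]\ge\E[u_S(f,a)]=\E[u_S(p,a)]=V.
\]
So the law of $f$ attains the maximum in \eqref{eq:per}, and $\Per(P)=V$. \qed

\subsection{Lemma~\ref{lem:freq}}

\begin{lemma}\label{lem:freq}
There is a nonrandom $C_\mu\in\Delta(D)$ such that $\frac1T\#\{t\le T:p_t=p\}\to C_\mu(p)$ almost surely, for every $p\in D$.
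\end{lemma}

\begin{proof}
Extend the states to a stationary ergodic process indexed by $\mathbb Z$, and put $p_{t,n}:=\Prob(\omega_t=\cdot\mid\omega_{t-n},\dots,\omega_{t-1})$. By stationarity, $p_{t,n}$ has the law of $p_{n+1}$. So $(p_{0,n})_{n\ge0}$ is a martingale with values in the finite set $D$. It converges, and is therefore eventually constant. Let $C_\mu$ be the law of its final value.

Fix $p\in D$, and let $E_{t,k}$ be the event that $p_{t,n}=p$ for all $n\ge k$. For $t>k$, this event implies $p_t=p_{t,t-1}=p$. By Birkhoff's theorem, almost surely and for every $k$,
\[
\liminf_{T\to\infty}\frac1T\#\{t\le T:p_t=p\}\ \ge\ \lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbf 1_{E_{t,k}}=\Prob(E_{0,k}).
\]
The right-hand side increases to $C_\mu(p)$ as $k\to\infty$. The frequencies sum to one over $p\in D$, and so do the lower bounds $C_\mu(p)$. Hence each frequency converges to its lower bound.
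\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Lemma~\ref{lem:prices} with $P=C_\mu$. Write $V:=\Per(C_\mu)$ and $W:=\max_a\|w_a\|$, and let $\hat a_t:=\hat a(f_t)$ whether or not the sender passes in period $t$.

\medskip
\textbf{Upper bound.} Fix any strategy $\sigma$. Let $r_t:=u_S(p_t,\hat a_t)$ if the sender passes in period $t$, and $r_t:=-c$ if she fails. This is her expected payoff given the past and $f_t$, so $\gamma_T(\sigma)=\E[\frac1T\sum_{t\le T}r_t]$. Assumption~\ref{as:cost} gives $r_t\le u_S(p_t,\hat a_t)$ in every period. It also gives $-c\le V$, since the value $V$ of the linear program is an average of numbers $u_S(p,a)$ with $p\in D$.

Suppose that $e_s\le\epsilon_s$. Grouping periods by forecast,
\[
\sum_{t=1}^s w_{\hat a_t}\cdot(f_t-\delta_{\omega_t})
=\sum_f N_s[f]\;w_{\hat a(f)}\cdot\bigl(f-\overline\omega_s[f]\bigr)\le Ws\epsilon_s .
\]
Summing \eqref{eq:key} therefore gives
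\begin{equation}\label{eq:sum}
\sum_{t=1}^s(r_t-V)\ \le\ \sum_{t=1}^s\bigl(\phi(p_t)-V\bigr)+\sum_{t=1}^s w_{\hat a_t}\cdot(\delta_{\omega_t}-p_t)+Ws\epsilon_s .
\end{equation}
For every $s\ge0$, denote the right-hand side by $B_s$. Each of its three terms is $o(s)$ almost surely: the first by Lemma~\ref{lem:freq} and $\E_{C_\mu}[\phi]=V$, the second by the strong law, and the third because $\epsilon_s\to0$.

Given $T$, take the largest $s\in\{0,\dots,T-1\}$ with $e_s\le\epsilon_s$. Periods $1,\dots,s$ are covered by \eqref{eq:sum}, and $r_{s+1}-V\le2L$. In periods $s+2,\dots,T$ the sender fails, so $r_t-V\le0$. Hence, almost surely,
\[
\sum_{t=1}^T(r_t-V)\ \le\ 2L+\max_{0\le s<T}B_s\ =\ o(T).
\]
The $r_t$ are bounded, so Fatou's lemma yields $\limsup_T\gamma_T(\sigma)\le V$.

\medskip
\textbf{Attainment.} Let $Q$ be an optimal simple mean-preserving contraction of $C_\mu$, with support $F_0$ and associated pair $(p,f)$. Let $\pi:D\to\Delta(F_0)$ be the conditional law of $f$ given $p$, chosen arbitrarily where $C_\mu(p)=0$. Let $\sigma^\star$ draw $f_t$ from $\pi(\cdot\mid p_t)$. Given the past, $(f_t,\omega_t)$ equals $(f,\omega)$ with probability $\pi(f\mid p_t)\,p_t(\omega)$. By the strong law and Lemma~\ref{lem:freq}, the frequency of $(f,\omega)$ converges almost surely to
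\[
\sum_{p\in D}C_\mu(p)\,\pi(f\mid p)\,p(\omega)=Q(f)\,f(\omega),
\]
where the equality restates $\E[p\mid f]=f$. It follows that $\overline\omega_T[f]\to f$ for each $f\in F_0$, so $\sigma^\star$ is calibrated. It also follows that $\frac1T\sum_{t\le T}u_S(\omega_t,\hat a_t)\to\E_Q[\hat u_S]=V$ almost surely, and hence in expectation. The sender's actual average payoff differs from this average by at most $(L+|c|)d_T$, and $\E[d_T]\to0$ by Assumption~\ref{as:margins}. Thus $\gamma_T(\sigma^\star)\to V$.

\medskip
\textbf{Failures.} Lowering the cost from $c$ to $c_0$ leaves the law of play under $\sigma$ unchanged and raises $\gamma_T(\sigma)$ by $(c-c_0)\E[d_T]$. The upper bound at cost $c_0$ therefore reads
\[
\limsup_{T\to\infty}\bigl(\gamma_T(\sigma)+(c-c_0)\E[d_T]\bigr)\le V.
\]
If $c>c_0$ and $\liminf_T\gamma_T(\sigma)=V$, this forces $\E[d_T]\to0$. \qed

\end{document}
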